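# Safe predictive model updating without a holdout set

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk score that guides interventions changes the outcomes on which it would later be refitted. Haidar-Wehbe, Emerson, Aslett and Liley propose denying the score to a 'holdout set', and argue that nothing else is competitive when interventions go unrecorded. We show that the holdout set can be removed if each individual's harm is of the order of the squared error in their own score. From any strategy that fits any learning algorithm to a random holdout fraction $\pi$, we construct one that scores everybody. On every instance, under arbitrary drift, its cost is larger by a factor of at most $O(\sqrt{\log(1/\pi)})$. The construction trains the learner on imaginary holdout sets and weights them by real outcomes. The factor is sharp, and becomes a constant when harm is convex. If harm is only known to lie between the $p$th and $q$th powers of the error, holdout guarantees can be matched if and only if $1/p+1/q\ge1$. We also show that interference, targeted sampling and limited computation can each make a real holdout set indispensable.

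## 1 Introduction

Clinical risk scores lose accuracy as populations change, and must be refitted. Once a score is in use, however, patients with high scores are treated and their outcomes improve. A model refitted to these outcomes understates the risk of the very patients whom the score has helped (Lenert et al., 2019; Liley et al., 2021).

Haidar-Wehbe et al. (2022), henceforth HEAL, propose refitting only to a holdout set of individuals who receive no score. They acknowledge the ethical difficulty, and their main defence is necessity. They argue informally that, with unpredictable drift and unrecorded interventions, no other strategy can track the risk or achieve a comparable cost. The ethical analysis of Chislett et al. (2024) starts from the same premise.

We determine when this premise holds. We do not restrict attention to a particular statistical model, because much of the appeal of a holdout set is that any learning algorithm can be fitted to it. Our main result is therefore a reduction. It takes a holdout strategy as a black box and returns a strategy that withholds nothing and does almost as well on every instance. The new strategy needs no record or model of the interventions, and no assumption about drift.

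Section 2 describes the problem and Section 3 gives the reduction. Section 4 shows that it is sharp and identifies settings in which a holdout set cannot be replaced. Section 5 applies it to the periodic updating scheme of HEAL. All proofs are in the Supplement.

### 1.1 Motivating example

Consider a score, such as the ASPRE score for pre-eclampsia studied by HEAL, that guides a prophylactic treatment. Let the recorded adverse outcome include the harms of treatment. Suppose that treatment changes its probability from $f$ to $f-\alpha(f-s_0)$, where $s_0$ is the patient's break-even risk. A clinician who is shown a score $r$ treats if $r>s_0$.

The score does harm only if $r$ and $f$ lie on opposite sides of $s_0$. The harm is then $\alpha|f-s_0|\le\alpha|r-f|$. If $s_0$ varies between patients with a density bounded above and below, the expected harm lies between two multiples of $(r-f)^2$, although it need not be convex in $r$.

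The analyst sees neither $s_0$ nor the treatment. Even so, patients given more accurate scores have fewer adverse events. We show that this fact can take the place of a holdout set.

### 1.2 Review of related work

Work on performative prediction seeks models that are stable or optimal under the distributions they induce (Perdomo et al., 2020; Jagadeesan et al., 2022; Farina and Perdomo, 2026). Mendler-Dünner et al. (2022) show that randomising predictions makes their causal effects identifiable. These results do not compare the cost of randomisation with that of a holdout set.

Updating without a holdout set is a contextual bandit problem with a continuous action. Krishnamurthy et al. (2020) treat general policy classes, with worst-case regret of order $N^{2/3}$ over $N$ rounds for Lipschitz losses. Faster rates under growth conditions are known without covariates (Auer et al., 2007) and in particular models such as pricing (Fan et al., 2026). These methods are built for a specified class. Our comparator is an arbitrary algorithm trained on labels that we never observe.

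We borrow several tools. Exponential weighting with importance-weighted losses is from Auer et al. (2002). Our rounding grid is a discrete, non-convex analogue of the one-dimensional kernel of Bubeck et al. (2017). Algorithm 2 combines the gradient estimate of Flaxman et al. (2005) with the multiplicative update of Cesa-Bianchi et al. (2007).

Running copies of a learner on guessed labels is a standard device (Ben-David et al., 2009; Filmus et al., 2024). Counting the possible guesses costs one bit per label, which is far too much here. We instead draw the labels from the learner's own predictions, as in predictive resampling (Fong et al., 2023), and use the identity between relative entropy and cumulative prediction error (Yang and Barron, 1999). To our knowledge, the resulting reduction and its sharpness are new.

## 2 Problem description

### 2.1 General setup

Individuals $i=1,\dots,N$ arrive in turn. Individual $i$ has covariates $x_i$. The probability of an adverse event is $f_i$ if no score is issued, and $g_i(r)$ if the score $r\in[0,1]$ is issued.

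An *instance* is a sequence $(x_i,f_i,g_i)_{i\le N}$. It may be random, with any joint law, but it is not affected by our choices. Time and any initial training data may be included in the covariates. All functions are measurable.

A strategy sees $x_i$, issues a score or withholds it, and then observes the Bernoulli outcome $Y_i$. As in HEAL, cost is the expected number of adverse events in excess of the number under perfect scores:
$$c_i(r)=g_i(r)-g_i(f_i),\qquad C=\sum_{i=1}^N\mathbb E\{Y_i-g_i(f_i)\}.$$

We consider three kinds of strategy.

- **Holdout.** The strategy computes a score $\rho_i$ and an indicator $H_i$ from a random seed, the covariates so far, and the outcomes of earlier held-out individuals. It withholds $\rho_i$ if $H_i=1$ and issues it otherwise. The learning algorithm, the refitting schedule and the handling of drift are arbitrary.
- **Simple random holdout of rate $\pi$.** This is a holdout strategy in which each $H_i$ is a fresh $\mathrm{Bern}(\pi)$ variable, independent of the instance, the past and $\rho_i$.
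- **Holdout-free.** Every individual receives a score $r_i$. It may be randomised and may depend on everything observed so far.

### 2.2 Assumptions

**Assumption 1 (Non-degenerate risk).** For some $\tau\in(0,1/2)$, we have $\tau\le f_i\le1-\tau$ for all $i$.

**Assumption 2 (Cost of withholding).** For some $k_1>0$, we have $\mathbb E\{f_i-g_i(f_i)\}\ge k_1$ for all $i$.

**Assumption 3 (Individual usefulness).** There are constants $0<k_l\le k_u$, $0<q\le2$ and $q\le p\le\infty$ such that, for all $i$ and $r$,
$$k_l|r-f_i|^p\le c_i(r)\le k_u|r-f_i|^q .$$

We read $t^\infty$ as $0$ for $t\in[0,1]$. The two versions of the motivating example have $(p,q)=(\infty,1)$ and $(p,q)=(2,2)$. The *convex case* means that $p=q=2$ and every $g_i$ is convex. We write $\lesssim$ for inequality up to a constant depending only on $p,q,\tau,k_1,k_l,k_u$.

Assumption 3 is the individual-level form of HEAL's Assumption A6, which makes cost proportional to mean-square error. They allow an outcome to depend on the scores that other people would receive. If this *interference* is absent and covariates are discrete, then altering the score at one covariate value shows that A6 gives $c_i(r)=k_2(r-f_i)^2$, which is in the convex case.

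Their Section 3.1 weakens A6 to two-sided bounds with exponents $b_u\le1\le b_l$. For $2\le p<\infty$, Assumption 3 implies those bounds with $b_u=q/2$ and $b_l=p/2$, by Jensen's inequality.

## 3 Replacing a holdout set

### 3.1 Imaginary holdout sets

Fix a holdout strategy $\mathcal A$, and let $\tilde\rho_i$ be its score truncated to $[\tau,1-\tau]$. In an *imaginary run*, $\mathcal A$ receives the real covariates. Whenever it chooses $H_i=1$, we give it an invented outcome drawn from $\mathrm{Bern}(\tilde\rho_i)$. No real individual is held out.

Let $\omega$ denote the seed together with the invented outcomes, and let $Q_1$ be its law given the covariates. Each run $\omega$ proposes a score $\tilde\rho_i(\omega)$ for individual $i$. We reweight the runs according to how well their proposals serve real individuals.

For $\varepsilon\in(0,1)$, define
$$\theta=\Big(\frac{k_l}{16k_u}\Big)^{1/q},\qquad h(t)=\max\{\varepsilon,\theta(t/2)^{p/q}\},\qquad t_0=0,\quad t_{j+1}=t_j+h(t_j).$$
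Let $[a]_m$ be the result of rounding $a$ towards $m$ to the grid $\{m\pm t_j\}$. The grid is fine near $m$ and may be coarse far from it.

> **Algorithm 1 (general responses; parameters $\varepsilon,\eta$).** For $i=1,\dots,N$:
>
> 1. Let $m_i$ be the lower median of $\tilde\rho_i$ under $Q_i$. Put $R_i(\omega)=[\tilde\rho_i(\omega)]_{m_i}$ and $w_i(r)=Q_i(R_i=r)$.
> 2. Issue $r_i\sim w_i$ and observe $Y_i$.
> 3. Put $\ell_i(\omega)=Y_i\mathbf 1\{R_i(\omega)=r_i\}/w_i(r_i)$ and $Q_{i+1}(d\omega)\propto e^{-\eta\ell_i(\omega)}Q_i(d\omega)$.

> **Algorithm 2 (convex case; parameter $0<\sigma<\tau$).** Put $\eta=k_l\sigma^2/4$. For $i=1,\dots,N$:
>
> 1. Let $m_i$ be the mean of $\tilde\rho_i$ under $Q_i$.
> 2. Draw a uniform sign $S_i$, issue $r_i=m_i+\sigma S_i$ and observe $Y_i$.
> 3. Put $Z_i=S_iY_i/\sigma$ and $Q_{i+1}(d\omega)=\{1+\eta Z_i(m_i-\tilde\rho_i(\omega))\}Q_i(d\omega)$.

Step $i$ of either algorithm uses only the imaginary runs up to individual $i$, so future covariates are not needed. Both algorithms are holdout-free.

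### 3.2 Main results

Our first result compares actual expected costs, one instance at a time.

**Theorem 1.** *Let $p=q$, and let $\mathcal A$ be any simple random holdout strategy of rate $\pi\in(0,1/2]$. There is a holdout-free strategy $\mathcal A'$ such that, on every instance satisfying Assumptions 1–3,*
$$C(\mathcal A')\lesssim\sqrt{\log(1/\pi)}\;C(\mathcal A).$$
*There is also a holdout-free strategy $\mathcal A''$ such that $C(\mathcal A'')\lesssim C(\mathcal A)$ on every such instance in the convex case.*

The tuning uses only $\pi$ and the constants in Assumptions 1 and 3. Whatever structure the learner can exploit, such as sparsity, smoothness or occasional abrupt change, is exploited by its replacement without being specified.

The idea is easiest to see for $q=2$. Suppose that $\mathcal A$ holds out $n$ people and has mean-square error $\varepsilon^2$, so that its cost is of order $n+N\varepsilon^2$. Its predictions are nearly right, so the real holdout set is only about $n\varepsilon^2$ away from an imaginary one in relative entropy. Acquiring that much information through perturbed scores costs about $\sqrt{N\cdot n\varepsilon^2}$, which is at most $n+N\varepsilon^2$.

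Our second result allows any holdout schedule, including periodic and data-dependent ones, and allows unequal exponents.

**Theorem 2.** *Suppose that $1/p+1/q\ge1$. Let $\mathcal A$ be any holdout strategy and let $\varepsilon\in(0,1)$. There is a holdout-free strategy $\mathcal A'$ with the following property. Consider any instance satisfying Assumptions 1 and 3 on which, with $n=\sum_i\mathbb EH_i$,*
$$\sum_i\mathbb E(\rho_i-f_i)^2\le N\varepsilon^2,\qquad \sum_i\mathbb E\{H_i(\rho_i-f_i)^2\}\le n\varepsilon^2. \tag{1}$$
*Then*
$$C(\mathcal A')\lesssim\begin{cases}n+N\varepsilon^q,&(p,q)\ne(2,2),\\ (n+N\varepsilon^q)\sqrt{\log(e/\varepsilon)},&(p,q)=(2,2).\end{cases}$$
*In the convex case, $\mathcal A'$ can be chosen so that the logarithm is absent.*

Condition (1) says that the mean-square error is at most $\varepsilon^2$, both overall and among those held out. The quantity $n+N\varepsilon^q$ is the order of the cost guarantee that (1) gives for $\mathcal A$ itself. Theorem 2 therefore compares guarantees, whereas Theorem 1 compares actual costs. It covers the threshold rule of Section 1.1, for which $(p,q)=(\infty,1)$.

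### 3.3 Robustness

The responses $g_i$ may be discontinuous, may have many local minima, and may differ for every individual. Theorem 2 remains valid if $g_i$ reacts to earlier scores and outcomes, provided that $x_i$ and $f_i$ do not. This is because its proof uses $g_i$ only conditionally on the past.

We do require that the cost be an observed outcome, as it is in HEAL's Assumption A5. Unrecorded treatment costs and delayed outcomes are not covered.

### 3.4 Note on ethics

Perturbing a score also harms patients, and this harm is included in our costs. In the convex case of Theorem 1, every patient receives a score within $\tau\sqrt\pi$ of the current estimate $m_i$. A holdout set instead denies a minority any score at all. Which is preferable is an ethical question. Our results show that, under Assumption 3, it cannot be settled merely by observing that interventions are unrecorded.

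## 4 When a holdout set is needed

In this section we fix any $0<k_l<k_u\le1/2$. All instances satisfy Assumptions 1 and 2 with constants independent of $N$ and $\pi$. The *worst-case cost* of a strategy on a family is the supremum of its costs over that family. Strategies may know the family.

### 4.1 The logarithmic factor

The factor in Theorem 1 cannot be reduced, however close $k_u/k_l$ is to one.

**Theorem 3.** *Let $p=q=2$. For every sufficiently small $\pi$ and every $N\ge\pi^{-3}$, there is a finite family of instances, satisfying Assumption 3 and having independent, identically distributed individuals, on which:*

1. *some simple random holdout strategy of rate $\pi$ has worst-case cost at most $\pi N$;*
2. *every holdout-free strategy has worst-case cost $\gtrsim\pi N\sqrt{\log(1/\pi)}$.*

### 4.2 The condition on the exponents

Consider the following one-parameter model. The $x_i$ are independent uniform signs, and
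$$f_i=\tfrac12+x_ia,\qquad g_i(r)=\tfrac14+\varphi\big(x_i(r-\tfrac12)\big). \tag{2}$$
The parameter $a\in[-1/8,1/8]$ is unknown. So is the function $\varphi$, subject to $k_l|u-a|^p\le\varphi(u)\le k_u|u-a|^q$ for $|u|\le1/2$.

**Theorem 4.** *Let $p>q$, and put $\gamma=1-q/(2q+1-q/p)$. In model (2), as $N\to\infty$, the least worst-case cost of a holdout strategy is $\Theta(N^{2/(2+q)})$. That of a holdout-free strategy is $\Omega(N^\gamma)$ and $O(N^\gamma\sqrt{\log N})$.*

The exponent $\gamma$ is familiar from bandits without covariates (Auer et al., 2007). What matters here is that
$$\gamma\le\frac2{2+q}\iff\frac1p+\frac1q\ge1 .$$
If $1/p+1/q<1$, the conclusion of Theorem 2 fails by a power of $N$, so its condition is necessary. If $1/p+1/q>1$, learning only from a holdout set is worse by a power of $N$ than having no holdout set at all.

### 4.3 Interference, targeting and computation

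To allow interference, we let the strategy choose a whole function $\rho$ at each step, and let the event probability be $g(x_i,\rho)$. We then replace Assumption 3 by HEAL's population-level condition
$$k_l\|\rho-f\|^2\le\mathbb E\{g(X,\rho)-g(X,f)\}\le k_u\|\rho-f\|^2, \tag{3}$$
where $f_i=f(x_i)$ and the norm is that of $L^2$ under the covariate distribution.

**Theorem 5.** *Let $p=q=2$. There are families of instances, depending on $N$, with the following worst-case costs.*

1. *(Interference.) Under (3), a simple random holdout strategy costs $O(\sqrt{N\log N})$, while every holdout-free strategy costs $\Omega(N)$.*
2. *(Targeting.) Under Assumption 3, holding out a specified subgroup costs $O(\log^3N)$, while every holdout-free strategy costs $\Omega(\sqrt N)$.*
3. *(Computation.) Suppose that learning parity with noise is hard, as defined in Supplement S3.4. Under Assumption 3, along a sequence of values of $N$, a polynomial-time simple random holdout strategy costs $O(N^{11/14})$, while every polynomial-time holdout-free strategy costs $\Omega(N)$.*

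Part 1 shows that HEAL's claim of necessity is correct in the worst case when only (3) is assumed. Part 2 shows that Theorem 1 cannot extend to all sampling schemes. Part 3 concerns running time. Direct implementations of our algorithms take exponential time, and under a standard cryptographic assumption no reduction of this generality is efficient.

## 5 Application to periodic updating

We return to the setting of HEAL, with arrivals at times $i/N$ and independent covariates. The risk $f_t(x)$ is Lipschitz in time and satisfies Assumption 1. In each epoch of length $\delta$, a set of $n_\star$ individuals, chosen independently of the data, is held out to fit the next score.

As in their Assumption A4, suppose that the fitted score has mean-square error $O(1/n_\star)$ for a time average of $f_t$ over that epoch, under the covariate distribution at any time. Suppose that the initial score is equally accurate for $f_0$.

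That time average is uniformly within $O(\delta)$ of the risk throughout the next epoch. Hence
$$\mathbb E(\rho_i-f_i)^2=O(1/n_\star+\delta^2)$$
for every individual, whether held out or not. Take $\delta\asymp N^{-1/5}$ and $n_\star\asymp N^{2/5}$. Then (1) holds with $n\asymp N^{3/5}$ and $\varepsilon^2\asymp N^{-2/5}$.

For $p=q=2$, Theorem 2 gives a holdout-free strategy with cost $O(N^{3/5}\sqrt{\log N})$, and with cost $O(N^{3/5})$ in the convex case. HEAL's bound with a holdout set is $O(N^{2/3})$. The smaller exponent comes only from squaring the drift, and applies equally to their strategy. The point is that the rate survives when nobody is held out.

By Assumption 3, the issued scores have average mean-square error $O(N^{-2/5}\sqrt{\log N})$. They therefore track the risk in the absence of a score, although no outcome without a score is observed after deployment. This is consistent with the non-identifiability result in HEAL's Supplement, which concerns outcomes under a single, non-randomised score.

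## 6 Concluding remarks

When an individual's harm is comparable to the squared error in their own score, a random holdout set of rate $\pi$ reduces cost by a factor of order $\sqrt{\log(1/\pi)}$ at most, and this order is attained. Larger advantages must come from elsewhere, such as weak knowledge of the response, interference, targeted sampling or ease of computation.

Our results concern orders of growth. The constants are not optimised and deteriorate for rare outcomes, so we do not propose these algorithms for direct clinical use. It remains open whether the reduction can be made efficient for standard learners, such as logistic regression, under non-convex responses.

---

# Supplementary materials

## S1 General notation

We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}(a,b)$ for the relative entropy between two Bernoulli laws. We use its chain rule, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the standard inequalities
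$$2(a-b)^2\le\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)}, \tag{S1}$$
$$\log\int e^F\,dQ\ge\int F\,dP-\mathrm{KL}(P\|Q)\quad\text{for bounded }F. \tag{S2}$$

Algorithms 1 and 2 make sense for any law $Q_1$ on sequences of proposals $\tilde\rho_i(\omega)\in[\tau,1-\tau]$ that are generated online from the covariates. A *comparison law* $P$ is another law for $\omega$. It may depend on the instance, but not on the algorithm's random choices or observed outcomes. We put
$$\mathcal E_q=\sum_i\mathbb E\int|\tilde\rho_i-f_i|^q\,dP,\qquad I=\mathbb E\,\mathrm{KL}(P\|Q_1).$$

## S2 Proofs of Theorems 1 and 2

### S2.1 Real and imaginary holdout sets

**Lemma S1.** *Let $Q_1$ be the law of the imaginary runs of $\mathcal A$. Let $P$ be the law, given the instance, of the seed and held-out outcomes in a real run. Then*
$$\mathcal E_q\le\sum_i\mathbb E|\rho_i-f_i|^q,\qquad I\le\frac1{\tau(1-\tau)}\sum_i\mathbb E\{H_i(\rho_i-f_i)^2\},$$
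*where the expectations on the right refer to a real run.*

*Proof.* Assumption 1 gives $|\tilde\rho_i-f_i|\le|\rho_i-f_i|$, which proves the first bound.

The seed has the same law under $P$ and $Q_1$. Given the seed and earlier held-out outcomes, $H_i$ and $\tilde\rho_i$ are determined. If $H_i=0$, no outcome is recorded. If $H_i=1$, the outcome is $\mathrm{Bern}(f_i)$ under $P$ and $\mathrm{Bern}(\tilde\rho_i)$ under $Q_1$. By the chain rule,
$$\mathrm{KL}(P\|Q_1)=\sum_i\int H_i\,\mathrm{kl}(f_i,\tilde\rho_i)\,dP .$$
The second bound follows from (S1). ∎

### S2.2 Analysis of Algorithm 1

Let $K=2\,\#\{j:t_j\le1\}-1$. Each $w_i$ is supported on at most $K$ points.

**Lemma S2.** *If $p=q$, then $K\lesssim\log(e/\varepsilon)$. If $p>q$, then $K\lesssim\varepsilon^{q/p-1}$.*

*Proof.* For $p=\infty$ the grid has constant spacing $\varepsilon$, and the claim is immediate. Otherwise put $s=p/q$. Only $t_0$ lies below $\varepsilon$. For each $x=2^l\varepsilon\le1$ with $l\ge0$, the number of $t_j$ in $[x,2x)$ is at most
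$$1+x/h(x)=1+\min\{x/\varepsilon,\;2^s\theta^{-1}x^{1-s}\}.$$
There are at most $1+\log_2(1/\varepsilon)$ such $x$, which settles the case $s=1$.

For $s>1$, use the first term of the minimum when $x\le\varepsilon^{1/s}$ and the second otherwise. Both sums are geometric and are $O(\varepsilon^{1/s-1})$. This also absorbs the logarithmic term. ∎

**Lemma S3.** *Under Assumption 3, for any comparison law, Algorithm 1 has cost*
$$C\le8k_u(\mathcal E_q+N\varepsilon^q)+2I/\eta+\eta NK .$$

*Proof.* We first bound the cost of rounding. Let $\bar c_i=\sum_rw_i(r)c_i(r)$, so that $C=\sum_i\mathbb E\bar c_i$.

Rounding never moves a point across $m_i$. So each of the events $r_i\ge m_i$ and $r_i\le m_i$ has conditional probability at least $1/2$. On one of them, $|r_i-f_i|\ge|m_i-f_i|$. Therefore
$$\bar c_i\ge\tfrac12k_l|m_i-f_i|^p. \tag{S3}$$

For any $a\in[0,1]$ we have $|[a]_{m_i}-a|\le h(|a-m_i|)$ and $|a-m_i|/2\le\max\{|a-f_i|,|m_i-f_i|\}$. Since $\theta\le1$ and $p/q\ge1$, it follows that
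$$|[a]_{m_i}-f_i|\le2\max\{\varepsilon,\;|a-f_i|,\;\theta|m_i-f_i|^{p/q}\}.$$
Now use Assumption 3, the bound $2^q\le4$, the identity $4k_u\theta^q=k_l/4$, and (S3). This gives
$$c_i([a]_{m_i})\le4k_u(\varepsilon^q+|a-f_i|^q)+\tfrac12\bar c_i. \tag{S4}$$

We next analyse the weights. We have $\int\ell_i\,dQ_i=Y_i$ and $\int\ell_i^2\,dQ_i\le1/w_i(r_i)$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$\log\int e^{-\eta\sum_i\ell_i}\,dQ_1=\sum_i\log\int e^{-\eta\ell_i}\,dQ_i\le-\eta\sum_iY_i+\frac{\eta^2}2\sum_i\frac1{w_i(r_i)} .$$
Combining this with (S2),
$$\sum_iY_i\le\sum_i\int\ell_i\,dP+\frac{\mathrm{KL}(P\|Q_1)}\eta+\frac\eta2\sum_i\frac1{w_i(r_i)} .$$

Given the instance and the past, $\ell_i(\omega)$ has mean at most $g_i(R_i(\omega))$, and $1/w_i(r_i)$ has mean at most $K$. Take expectations, subtract $\sum_i\mathbb Eg_i(f_i)$, and apply (S4) with $a=\tilde\rho_i(\omega)$. We obtain
$$C\le4k_u(\mathcal E_q+N\varepsilon^q)+C/2+I/\eta+\eta NK/2 .$$
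Rearranging proves the lemma. ∎

### S2.3 Analysis of Algorithm 2

**Lemma S4.** *In the convex case, for any comparison law, Algorithm 2 has cost*
$$C\lesssim\mathcal E_2+N\sigma^2+I/\sigma^2 .$$

*Proof.* Some score is at distance at least $1/2$ from $f_i$, and $c_i\le1$, so $k_l\le4$. Hence $|\eta Z_i(m_i-\tilde\rho_i)|\le k_l\sigma/4\le1/2$. The factors in step 3 are therefore positive. They have mean one under $Q_i$, so every $Q_i$ is a probability law.

Apply (S2) to the logarithm of the product of these factors. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\eta Z_i^2\le k_l/4$, we obtain
$$\sum_i\int\Big\{Z_i(m_i-\tilde\rho_i)-\frac{k_l}4(m_i-\tilde\rho_i)^2\Big\}\,dP\le\frac{\mathrm{KL}(P\|Q_1)}\eta. \tag{S5}$$

Let $\hat c_i(r)$ be the average of $c_i$ over $[r-\sigma,r+\sigma]$. This function is convex and differentiable on $[\tau,1-\tau]$. Given the instance and the past, $Z_i$ has mean
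$$\frac{c_i(m_i+\sigma)-c_i(m_i-\sigma)}{2\sigma}=\hat c_i'(m_i).$$
For $a\in[\tau,1-\tau]$, convexity and Assumption 3 give
$$\hat c_i'(m_i)(m_i-a)\ge\hat c_i(m_i)-\hat c_i(a)\ge k_l(m_i-f_i)^2-k_u\{(a-f_i)^2+\sigma^2\}.$$
Also $(m_i-a)^2\le2(m_i-f_i)^2+2(a-f_i)^2$. Taking expectations in (S5) therefore gives
$$\frac{k_l}2\sum_i\mathbb E(m_i-f_i)^2\le\Big(k_u+\frac{k_l}2\Big)\mathcal E_2+k_uN\sigma^2+\frac{4I}{k_l\sigma^2}.$$
The lemma follows because $C\le k_u\{\sum_i\mathbb E(m_i-f_i)^2+N\sigma^2\}$. ∎

### S2.4 Theorem 1

Put $E=\sum_i\mathbb E|\rho_i-f_i|^q$. Since $H_i$ is independent of $(\rho_i,f_i,g_i)$, Assumptions 2 and 3 give
$$C(\mathcal A)\ge k_1\pi N+(1-\pi)k_lE\gtrsim\pi N+E. \tag{S6}$$
By the same independence, Lemma S1 and $q\le2$, we have $\mathcal E_q\le E$ and $I\lesssim\pi E$.

Let $\mathcal A'$ be Algorithm 1 with $\varepsilon=\pi^{1/q}$ and $\eta=\pi/\sqrt K$. Lemma S3 gives $C(\mathcal A')\lesssim\sqrt K(\pi N+E)$, and Lemma S2 gives $K\lesssim\log(1/\pi)$.

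Let $\mathcal A''$ be Algorithm 2 with $\sigma=\tau\sqrt\pi$. In the convex case, Lemma S4 gives $C(\mathcal A'')\lesssim\pi N+E$.

Both claims now follow from (S6). ∎

### S2.5 Theorem 2

Lemma S1, condition (1) and Jensen's inequality give $\mathcal E_q\le N\varepsilon^q$ and $I\lesssim n\varepsilon^2$.

If $(p,q)\ne(2,2)$, use Algorithm 1 with $\eta=\varepsilon^q/K$. By Lemma S3,
$$C\lesssim N\varepsilon^q+n\,\varepsilon^{2-q}K .$$
It remains to bound $\varepsilon^{2-q}K$, using Lemma S2. If $p=q<2$, it is $\lesssim\varepsilon^{2-q}\log(e/\varepsilon)\lesssim1$. If $p>q$, it is $\lesssim\varepsilon^{q(1/p+1/q-1)}\le1$.

If $p=q=2$, take $\eta=\varepsilon^2/\sqrt K$ instead. Then $C\lesssim(n+N\varepsilon^2)\sqrt K$, and Lemma S2 applies. In the convex case, use Algorithm 2 with $\sigma=\tau\varepsilon$ and apply Lemma S4. ∎

## S3 Proofs of Theorems 3, 4 and 5

### S3.1 Two constructions

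We first construct responses that conceal the risk unless the score is perturbed on the right scale. Choose rational numbers $\zeta\in(0,1/4]$ and $k$ with
$$(1+2\zeta)k_l\le k\le(1-2\zeta)k_u .$$
In particular $k\le1/2$. For $|a|\le1/4$ and $|u|\le1/2$, define
$$W_a=\{u:\zeta|a|<|u|\le|a|/\zeta\},\qquad G_a(u)=\tfrac14+ku^2-2kau\,\mathbf 1\{u\in W_a\}.$$
An individual *with offset $a$* has $f_i=1/2+a$ and $g_i(r)=G_a(r-1/2)$.

**Lemma S5.** *Such an individual satisfies Assumption 3 with $p=q=2$. Moreover $7/32\le G_a\le1/2$, and*
$$\mathrm{kl}(G_a(u),G_0(u))\le6a^2u^2\mathbf 1\{u\in W_a\},\qquad \mathrm{kl}(G_a(u),G_{-a}(u))\le24a^4/\zeta^2 .$$

*Proof.* We have $G_a(a)=1/4-ka^2$. So $G_a(u)-G_a(a)$ equals $k(u-a)^2$ on $W_a$ and $k(u^2+a^2)$ elsewhere. Outside $W_a$ we have $|au|\le\zeta(u^2+a^2)$. Thus, for all $u$,
$$\frac k{1+2\zeta}(u-a)^2\le G_a(u)-G_a(a)\le\frac k{1-2\zeta}(u-a)^2,$$
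which gives Assumption 3.

Next, $1/4-k/16\le G_a\le1/4+k/2$, which gives the stated range. The entropy bounds follow from (S1), using $1/4\le G_0\le3/8$ and $|G_a-G_{-a}|\le2a^2/\zeta$. ∎

The second construction is the usual Bayesian mixture (Yang and Barron, 1999).

**Lemma S6.** *Suppose that $f_i=f(x_i)$, where $f$ is one of $M$ known functions with values in $[\tau,1-\tau]$. Some simple random holdout strategy of rate $\pi$ satisfies*
$$\sum_i\mathbb E(\rho_i-f_i)^2\le\frac{\log M}{2\pi}.$$

*Proof.* Let $\rho_i$ be the posterior mean of $f(x_i)$ under a uniform prior, using the Bernoulli likelihoods of the earlier held-out outcomes. The product of the predictive probabilities of the held-out outcomes is the mixture likelihood. This is at least $1/M$ times the true likelihood. Taking logarithms and expectations gives $\sum_i\mathbb E\{H_i\,\mathrm{kl}(f_i,\rho_i)\}\le\log M$. Now use (S1) and the independence of $H_i$. ∎

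### S3.2 Theorem 3

**The family.** Put $a_j=\zeta^{2(j-1)}/4$, and let $J$ be the largest $j$ with $a_j^2\ge2\pi$. Then $J\asymp\log(1/\pi)$ for small $\pi$. The sets $W_{a_j}=W_{-a_j}$ are disjoint for different $j$.

Put $w=\pi/\sqrt J$. Let $\nu$ give mass $w/(2a_j^2)$ to each of $\pm a_j$ for $j\le J$, and the remaining mass to $0$. This is possible because $\sum_{j\le J}a_j^{-2}\le2a_J^{-2}\le1/\pi$. The law $\nu$ has mean zero and variance $Jw\le1/16$.

Let $M=\lceil\exp(\pi^2N)\rceil$. Each covariate $x_i$ is an independent vector of $M$ independent draws from $\nu$. In instance $z\in\{1,\dots,M\}$, individual $i$ has offset $x_i(z)$. Covariates with one independent coordinate per candidate are also used by Marinov and Zimmert (2021).

**Upper bound.** The expected cost of holding out an individual is $1/4+kJw\le1/2$, the same in every instance. Since $\log M\le2\pi^2N$, Lemma S6 gives a cost of at most
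$$\pi N/2+k_u(\log M)/(2\pi)\le\pi N .$$

**Lower bound.** Fix a holdout-free strategy and write $u_i=r_i-1/2$. Let $\mathbb P_z$ be the law of its history in instance $z$. Let $\mathbb P_0$ be the law with the same covariates when every response is $G_0$. Let $\Lambda_i(z)$ be the likelihood ratio of $\mathbb P_z$ to $\mathbb P_0$ after $i$ steps, with $\Lambda_0(z)=1$. Define
$$T_z=\min\big(N,\ \inf\{i:\Lambda_i(z)>\sqrt M\}\big),\qquad \beta=\frac1M\sum_z\mathbb P_z\{\Lambda_{T_z}(z)>\sqrt M\},$$
$$v_i(z)=M^{-1}\Lambda_{i-1}(z)\mathbf 1\{T_z\ge i\},\qquad V_i=\sum_zv_i(z).$$
The weights $v_i(z)$ are determined before step $i$ and are at most $M^{-1/2}$. Also
$$\mathbb E_0V_i=\frac1M\sum_z\mathbb P_z(T_z\ge i)\in[1-\beta,1].$$

We claim that, for any function $\psi$ with values in $[0,1]$,
$$\Big|\frac1M\sum_z\mathbb E_z\sum_{i\le T_z}\psi(x_i(z),u_i)-\sum_i\mathbb E_0\Big\{V_i\int\psi(a,u_i)\,\nu(da)\Big\}\Big|\le1. \tag{S7}$$
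The law of $(x_i,u_i)$ given the past is the same under every $\mathbb P_z$ and under $\mathbb P_0$. So the first term equals $\sum_i\mathbb E_0\sum_zv_i(z)\psi(x_i(z),u_i)$. The left side of (S7) is therefore at most
$$\sum_i\sum_{a\in\operatorname{supp}\nu}\mathbb E_0\Big|\sum_zv_i(z)\big(\mathbf 1\{x_i(z)=a\}-\nu(\{a\})\big)\Big| .$$
Given the past, the innermost sum has independent centred terms. Its variance is at most $\sum_zv_i(z)^2\le M^{-1/2}V_i$. By the Cauchy–Schwarz inequality, the last display is at most $N(2J+1)M^{-1/4}$. Since $N\ge\pi^{-3}$, we have $\log M\ge N^{1/3}$ and $J\lesssim\log N$. The bound is thus at most one for small $\pi$, which proves (S7).

Put $U=\sum_i\mathbb E_0(V_iu_i^2)$, and let $\bar C$ be the cost averaged over $z$. Applying (S7) with $\psi=(u-a)^2$ gives
$$\bar C/k_l+1\ge U+(1-\beta)NJw. \tag{S8}$$

Now take $\psi=6a^2u^2\mathbf 1\{u\in W_a\}$. The windows are disjoint, so $\int\psi(a,u)\,\nu(da)\le6wu^2$. By Lemma S5 and the chain rule,
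$$\frac1M\sum_z\mathbb E_z\log\Lambda_{T_z}(z)\le6wU+1 .$$
The negative part of $\log\Lambda_{T_z}(z)$ is at most $1/\Lambda_{T_z}(z)$, which has mean one under $\mathbb P_z$. So the left side is at least $(\beta/2)\log M-1$, and
$$6wU\ge\beta\pi^2N/2-2. \tag{S9}$$

If $\beta\le1/2$, the right side of (S8) is at least $\pi N\sqrt J/2$. If $\beta>1/2$, then (S9) and $\pi^2N\ge16$ give $U\ge\pi N\sqrt J/48$. In both cases
$$\bar C\ge k_l(\pi N\sqrt J/48-1),$$
which proves the theorem. ∎

### S3.3 Theorem 4

Here we write $u_i=x_i(r_i-1/2)$ when the score $r_i$ is issued.

**Holdout strategies: upper bound.** Hold out the first $n=\lceil N^{2/(2+q)}\rceil$ individuals. Estimate $a$ by the running mean $\hat a$ of $x_j(Y_j-1/2)$ over those held out so far, starting from $0$, and use the score $1/2+x_i\hat a$. After step $n$ the mean-square error is at most $1/(4n)$. The cost is therefore at most $n+k_uN(4n)^{-q/2}\lesssim N^{2/(2+q)}$.

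This strategy satisfies (1) with $\varepsilon^2\asymp(\log n)/n$. This justifies the comparison with Theorem 2 made in Section 4.2.

**Holdout strategies: lower bound.** Take $a=\pm\Delta$ with $\Delta=N^{-1/(2+q)}$, and $\varphi(u)=k_l|u-a|^q$. Each holdout costs at least $1/8$. If the expected number held out under $+\Delta$ is at least $1/(36\Delta^2)$, we are done.

Otherwise, consider the data the strategy uses: its seed, the covariates and the held-out outcomes. By (S1), each held-out outcome contributes at most $18\Delta^2$ to the relative entropy between their two laws. The total variation distance is therefore at most $1/2$.

For $B_i=\{H_i=0,\ u_i>0\}$ it follows that $\mathbb P_+(B_i^c)+\mathbb P_-(B_i)\ge1/2$. Each of these events costs at least $\min(1/8,k_l\Delta^q)$ in the corresponding instance. Summing over $i$, one instance has cost $\gtrsim N\Delta^q=N^{2/(2+q)}$.

**Holdout-free strategies: upper bound.** Let $\varepsilon=N^{-1/(2q+1-q/p)}$. Let $Q_1$ be uniform on a minimal $\varepsilon$-net of $[-1/8,1/8]$, with proposals $\tilde\rho_i(\omega)=1/2+x_i\omega$. Let $P$ be the point mass at the net point nearest to $a$. Then $\mathcal E_q\le N\varepsilon^q$ and $I\lesssim\log N$. With $\eta=\sqrt{(\log N)/(NK)}$, Lemmas S2 and S3 give
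$$C\lesssim N\varepsilon^q+\sqrt{N\varepsilon^{q/p-1}\log N}\lesssim N^\gamma\sqrt{\log N}.$$

**Holdout-free strategies: lower bound.** Choose $\lambda\in(0,1/8]$ with $(5/8)^{1-q/p}+2\lambda<1$. Define $\varepsilon$ by $N\varepsilon^{2q+1-q/p}=\lambda/16$, and put $D=\lambda\varepsilon^{q/p}$. For $\varepsilon\le t\le5/8$ we have $t+2D\le t^{q/p}\{(5/8)^{1-q/p}+2\lambda\}$. Hence
$$(t+2D)^p\le t^q. \tag{S10}$$

Take $L\ge D/\varepsilon$ values of $a$ in $[-D,D]$, spaced $2\varepsilon$ apart. Define
$$\varphi_\circ(u)=k_l\max\{\varepsilon^q,(|u|+D)^p\},\qquad \varphi_a(u)=\begin{cases}k_l|u-a|^q,&|u-a|<\varepsilon,\\ \varphi_\circ(u),&\text{otherwise.}\end{cases}$$
Since $|u-a|\le|u|+D\le|u-a|+2D$, inequality (S10) shows that each $\varphi_a$ is allowed in model (2). It also shows that $\varphi_\circ(u)=k_l\varepsilon^q$ when $|u-a|<\varepsilon$.

Let $N_a=\#\{i:|u_i-a|<\varepsilon\}$. The intervals are disjoint, so some $a$ has $\mathbb E_\circ N_a\le N/L$ when the response is $\varphi_\circ$. All event probabilities lie in $[1/4,3/4]$. By (S1),
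$$\mathrm{KL}(\mathbb P_\circ\|\mathbb P_a)\le2\varepsilon^{2q}N/L\le1/8 .$$
Pinsker's inequality gives $\mathbb E_aN_a\le N/L+N/4$. This is at most $N/2$ for large $N$, because $L\to\infty$. Every step not counted by $N_a$ costs at least $k_l\varepsilon^q$. The cost is therefore at least $k_lN\varepsilon^q/2\gtrsim N^\gamma$. ∎

### S3.4 Theorem 5

**Part 1.** We hide a direction in high dimension, in the manner of Singer and Vondrák (2015). Let the covariates be independent and uniform on $d=\lceil\zeta^{-2}\log N\rceil$ points. Let $f=1/2+a$ with $a\in\{\pm1/4\}^d$, and write $u=\rho-1/2$. Define
$$g(x,\rho)=\tfrac14+k\|u\|^2-2k\langle u,a\rangle\,\mathbf 1\{|\langle u,a\rangle|>2\zeta\|u\|\|a\|\}.$$
The indicator equals one at $u=a$. Where it vanishes, $|\langle u,a\rangle|\le\zeta(\|u\|^2+\|a\|^2)$. The calculation in Lemma S5 therefore gives (3) and $7/32\le g\le1/2$.

Use the posterior mean function of Lemma S6, with $M=2^d$ and $\pi=\sqrt{(\log N)/N}$. By (3), its cost is $O(\pi N+d/\pi)=O(\sqrt{N\log N})$.

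Now draw $a$ uniformly, and run any holdout-free strategy against the response $1/4+k\|u\|^2$. The functions it chooses are independent of $a$. By Hoeffding's inequality, each of them makes the indicator non-zero with probability at most $2e^{-2\zeta^2d}\le2/N^2$.

Couple this run with the true run, so that the two agree until the indicator is first non-zero. With probability at least $1-2/N$ this never happens. Every step then costs $k(\|u\|^2+\|a\|^2)\ge k/16$. The cost averaged over $a$ is thus $\Omega(N)$.

**Part 2.** Let $s$ be an unknown sign, let $x_i=i$, and put $n=\lceil\log^3N\rceil$. The first $n$ individuals have offset $s/\log N$. The others have offset $s\lambda N^{-1/4}$, where $\lambda^4=\zeta^2/96$.

Hold out the first $n$ individuals and estimate $s$ by a majority vote. By Hoeffding's inequality, the error probability is at most $N^{-2}$. The cost is at most $n+1$.

For any holdout-free strategy, Lemma S5 bounds the relative entropy between the two possible laws of the history by
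$$24\zeta^{-2}(n/\log^4N+\lambda^4),$$
which is at most $1/2$ for large $N$. So the total variation distance is at most $1/2$. For uniform $s$ and each $i>n$, the sign of $r_i-1/2$ then differs from $s$ with probability at least $1/4$. The average cost is at least $(N-n)k_l\lambda^2N^{-1/2}/4=\Omega(\sqrt N)$.

**Part 3.** The hardness assumption is as follows (Blum et al., 1993). Let $S$ be a uniform random subset of $\{1,\dots,d\}$, and put $\chi(z)=\prod_{j\in S}z_j$. A sample is a pair $(z,y)$, where $z$ is uniform on $\{\pm1\}^d$ and $y$ is $\chi(z)$ flipped with probability $1/4$. We assume that no randomised polynomial-time algorithm distinguishes independent samples from samples with uniform labels, except with advantage tending to zero.

We plant the secret in a subgroup, in the spirit of Decatur et al. (1999). Let $N=d^{14}$. The first $d^{11}$ individuals consist of $d^{10}$ with covariate $j$, for each $j\le d$. Their offset is $d^{-3}$ if $j\in S$ and $-d^{-3}$ otherwise. Each remaining individual has an independent uniform covariate $z_i\in\{\pm1\}^d$ and offset $\chi(z_i)/4$.

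At rate $\pi=d^{-3}$, at least $d^7/2$ individuals with each covariate $j$ are held out, except with exponentially small probability. Majority votes then recover $S$, with failure probability at most $de^{-d}$. After that the strategy issues exact scores. It runs in polynomial time and costs $O(d^{11})=O(N^{11/14})$.

Suppose that a polynomial-time holdout-free strategy has worst-case cost at most $k_lN/100$ for infinitely many $d$. Write $u_i=r_i-1/2$ and take $\operatorname{sign}(0)=1$. We simulate the strategy using samples $(z_i,y_i)$.

For the first $d^{11}$ steps, generate outcomes from $G_0$. By Lemma S5, this changes the law of the history by a relative entropy of at most $6d^{11}d^{-12}/\zeta^2=o(1)$.

For later steps, write $G_{\pm1/4}(u)=G_0(u)\pm b(u)$, where $|b|\le1/8$. Present $z_i$, receive $u_i$, and draw
$$Y_i\sim\mathrm{Bern}\{G_0(u_i)+2y_ib(u_i)\}.$$
The parameter lies in $[0,1]$. For genuine samples $y_i$ has conditional mean $\chi(z_i)/2$, so $Y_i$ has the correct conditional law.

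Each later step with $\operatorname{sign}(u_i)\ne\chi(z_i)$ costs at least $k_l/16$. At a uniformly chosen later step of the simulation, this event therefore has probability at most $0.16+o(1)$. Hence $\operatorname{sign}(u_i)=y_i$ with probability at least $0.67-o(1)$. With uniform labels the probability is exactly $1/2$, because $u_i$ is chosen before $y_i$ is used. This gives a polynomial-time test with constant advantage, contradicting the hardness assumption. ∎
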